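# A REGULARIZED CONTINUOUS LINEARIZATION METHOD OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a regularized continuous linearization method of any order $n\ge2$ for smooth convex programs in Hilbert space with inexact data. The parameters are bounded and measurable, and the coefficients of the equation have positive limits. If the problem has Lagrange multipliers and the step is small enough, every trajectory converges strongly to the normal solution under a stability condition, a frequency inequality and two integral conditions. For a vanishing step, and apart from borderline limit coefficients, these conditions are also necessary for convergence on all such problems with all admissible errors. We also give an error estimate, a stopping rule, and a version for problems that satisfy only a Hölder penalty inequality.

**Keywords:** Continuous linearization method, regularization, normal solution, frequency condition.

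## 1. INTRODUCTION

Let $U_0$ be a closed convex subset of a real Hilbert space $H$, and let $J,g_1,\dots,g_m$ be convex differentiable functions on $H$. We are concerned with the problem

$$J(u)\to\inf,\qquad u\in U=\{u\in U_0:\ g_i(u)\le0,\ i=1,\dots,m\},\tag{1}$$

assumed solvable:

$$J_*=\inf_U J>-\infty,\qquad U_*=\{u\in U: J(u)=J_*\}\ne\emptyset .\tag{2}$$

Its normal solution $u_*$ is the element of least norm in $U_*$. We wish to find it from approximations $g_i(u,t)$, $J'(u,t)$, $g_i'(u,t)$ of $g_i(u)$, $J'(u)$, $g_i'(u)$. The regularized continuous linearization method of order $n\ge2$ is

$$\sum_{k=1}^n\beta_k(t)u^{(k)}+u=P_{U(u,t)}\big[u-\gamma(t)\big(J'(u,t)+\alpha(t)u\big)\big],\qquad \beta_1\equiv1,\tag{3}$$

$$u^{(k)}(0)=u_k,\qquad k=0,\dots,n-1,\tag{4}$$

$$U(u,t)=\{z\in U_0:\ g_i(u,t)+\langle g_i'(u,t),z-u\rangle\le\theta(t)(1+\|u\|^2),\ i=1,\dots,m\},\tag{5}$$

where $P$ denotes projection. A solution is a function in $W^{n,1}_{\rm loc}([0,\infty);H)$ that satisfies (4), and (3) almost everywhere. We use (3) to define $u^{(n)}(t)$ for every $t$.

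Vasiljev, Nedić and Jaćimović studied a first order method of this kind in [15] and the case $n=4$ in [16]; for $m=0$ see [14]. The closest result to ours is Theorem 1 of [16]. It requires Slater's condition, sign conditions on derivatives of the parameters up to the fourth order, five inequalities for the limits of the $\beta_k$, and limit relations that include $\theta/(\alpha^4\gamma^3)\to0$ and $|\alpha'|/(\alpha^7\gamma^5)^{1/2}\to0$.

Weaker conditions have since been found for other systems. A vanishing, nonintegrable regularization parameter suffices for steepest descent [4] and, if it is smooth and nonincreasing, for the heavy ball equation [2]. First order flows of nonexpansive maps are treated in [3] and, with perturbed data, in [10], under conditions on the derivative of the parameter. These results do not cover (3), whose right-hand side need not be nonexpansive in $u$. Regularized primal-dual systems for linear constraints are studied in [8]. Third order systems [6] and flows with linearized constraints [1], [9] have been studied without regularization.

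Theorem 1 below contains Theorem 1 of [16] and holds for every $n\ge2$. It needs no smoothness or monotonicity of the parameters, allows a small constant step, and replaces Slater's condition by the existence of multipliers. In place of $\theta/(\alpha^4\gamma^3)\to0$ it asks only that $\theta/\alpha\to0$ in the mean. Theorem 3 shows that, when $\gamma\to0$, the new conditions are necessary, except for borderline limit coefficients. As in [16], the existence of a trajectory is assumed; the convergence results apply to every solution.

Several tools are borrowed. Our frequency inequality is the circle criterion of absolute stability theory, used through the Kalman–Yakubovich–Popov lemma [12]; see [7] for such methods in optimization. Exact penalties are classical in the analysis of linearization methods [11]. The trajectory is compared directly with $u_*$, as in [4]. Planar cycles were used to disprove convergence of the heavy ball iteration in [5]. The main new steps are a change of variables that handles measurable $\beta_k(t)$ converging at an arbitrary rate, and the construction of convex constraints that trap a trajectory when the frequency inequality is reversed.

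## 2. THE CONDITIONS FOR CONVERGENCE

Throughout the paper $\alpha,\gamma,\theta,\beta_k$ are bounded measurable functions on $[0,\infty)$ such that

$$\alpha>0,\quad\gamma>0,\quad\theta\ge0,\quad\inf\beta_n>0;\qquad \alpha(t)\to0,\quad\theta(t)\to0,\quad\beta_k(t)\to\beta_{k\infty}>0\quad(t\to\infty).\tag{6}$$

Put

$$r(s)=\sum_{k=1}^n\beta_{k\infty}s^{k-1},\qquad q(s)=s\,r(s),\qquad \kappa=\sup_{\omega\in\mathbb R\setminus\{0\}}\Big(-\operatorname{Re}\frac1{q(i\omega)}\Big).\tag{7}$$

We use $\kappa$ only when $r$ has no imaginary zeros. Then $0<\kappa<\infty$, because the function under the supremum tends to $\beta_{2\infty}$ at zero and to $0$ at infinity. A polynomial is called Hurwitz if all its zeros have negative real parts.

Let $\Gamma(t)=\int_0^t\alpha\gamma\,ds$. If $\Gamma(\infty)=\infty$, define $t^+$ by $\Gamma(t^+)=\Gamma(t)+1$. Finally, let

$$g^+(u)=\max\{0,g_1(u),\dots,g_m(u)\},\qquad K(v)=\tfrac12\max\{3+3\|v\|,\ 5+\|v\|\},$$

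$$\Omega(\alpha,\mu)=\sup_{z\in U_0}\Big\{\tfrac12\|u_*\|^2-\tfrac12\|z\|^2-\frac{J(z)-J_*+\mu g^+(z)}{\alpha}\Big\}\ge0.\tag{8}$$

**Theorem 1.** *Let (6) hold, and assume the following.*

*1) The functions $J,g_i$ are convex, their gradients are $L$-Lipschitz on $H$, (2) holds, and for some $\mu_0\ge0$*

$$J_*\le J(u)+\mu_0\,g^+(u),\qquad u\in U_0.\tag{9}$$

*2) For all $u\in H$, $t\ge0$ and $i=1,\dots,m$,*

$$\begin{gathered}|g_i(u,t)-g_i(u)|\le\delta(t)(1+\|u\|^2),\\ \max\{\|J'(u,t)-J'(u)\|,\ \|g_i'(u,t)-g_i'(u)\|\}\le\delta(t)(1+\|u\|),\end{gathered}\tag{10}$$

*where, for some $u_c\in U$,*

$$K(u_c)\delta(t)\le\theta(t)\ \text{ for all }t,\qquad K(u_*)\delta(t)\le\theta(t)\ \text{ for all large }t.\tag{11}$$

*3) The parameters satisfy*

$$r\text{ is Hurwitz},\qquad \kappa+\tfrac12L(1+\mu_0)\limsup_{t\to\infty}\gamma(t)<1,\tag{12}$$

$$\int_0^\infty\alpha\gamma\,ds=\infty,\qquad \lim_{t\to\infty}\int_t^{t^+}\gamma\theta\,ds=0.\tag{13}$$

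*Then every solution of (3)–(5) satisfies*

$$\lim_{t\to\infty}\Big(\|u(t)-u_*\|+\sum_{k=1}^n\|u^{(k)}(t)\|\Big)=0,\tag{14}$$

*uniformly over the approximations in (10) and over bounded sets of initial values. Moreover, there are $\mu>\mu_0$ and $c,C>0$, independent of the approximations and of the solution, such that $\Omega(\alpha,\mu)\to0$ as $\alpha\to0$, and $E(t)=\|u(t)-u_*\|^2+\sum_{k=1}^{n-1}\|u^{(k)}(t)\|^2$ satisfies*

$$E(t)\le C(1+E(0))e^{-c\Gamma(t)}+C\int_0^te^{-c(\Gamma(t)-\Gamma(s))}\gamma(s)\big[\alpha(s)\Omega(\alpha(s),\mu)+\theta(s)\big]ds.\tag{15}$$

Before the proof we compare these assumptions with those of [16]. Inequality (9) holds whenever (1) has Lagrange multipliers, with $\mu_0$ equal to their sum. In particular, it follows from Slater's condition. The first part of (11) is assumed in [16], and the second follows from the assumption $\delta/\theta\to0$ made there.

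The second part of (13) holds whenever $\theta/\alpha\to0$. The first part also follows from the assumptions of [16]: there $\gamma\to0$ and $|\gamma'|\le C\alpha\gamma^2$, so $C\Gamma(t)\ge\ln(\gamma(0)/\gamma(t))\to\infty$.

For $n=4$ the polynomial $r$ is Hurwitz exactly when $\beta_{2\infty}\beta_{3\infty}>\beta_{4\infty}$. Expanding $|q(i\omega)|^2+\operatorname{Re}q(i\omega)$ shows that $\kappa<1$ then means

$$(1-\beta_{2\infty})+(\beta_{2\infty}^2+\beta_{4\infty}-2\beta_{3\infty})y+(\beta_{3\infty}^2-2\beta_{2\infty}\beta_{4\infty})y^2+\beta_{4\infty}^2y^3>0\quad\text{for all }y\ge0.$$

In [16] every coefficient of this cubic must be positive, and in addition $\beta_{2\infty}\beta_{3\infty}>3\beta_{4\infty}$ and $2\beta_{2\infty}>3\beta_{3\infty}$. Thus (12) holds there. The limits $(\beta_{2\infty},\beta_{3\infty},\beta_{4\infty})=(\frac12,\frac14,\frac1{32})$ satisfy our conditions but not those of [16].

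For the power functions

$$\alpha=(1+t)^{-a},\qquad\gamma=\gamma_0(1+t)^{-b},\qquad\theta=\theta_0(1+t)^{-e},\qquad a,e,\gamma_0,\theta_0>0,\quad b\ge0,$$

condition (13) reads $a+b\le1$, $e>a$. The conditions of [16] require $b>0$, $a+b<2/5$ and $e>4a+3b$.

Admissible coefficients exist for every $n$. Indeed, replacing a Hurwitz polynomial $r(s)$ by $r(\tau s)$, $\tau>0$, multiplies $\kappa$ by $\tau$.

**Proof.** Let $z=z(t)$ be the right-hand side of (3), and put

$$x=u-u_*,\qquad d=z-u=\sum_{k=1}^n\beta_k(t)u^{(k)},\qquad Y=(u',\dots,u^{(n-1)}).$$

Positive constants $c,C$ may change from line to line. They never depend on the approximations or on the solution.

*Step 1. Finite intervals.* Let $v\in U$. As in [16], convexity, (10) and $2\|u\|\le1+\|u\|^2$ give

$$g_i(u,t)+\langle g_i'(u,t),v-u\rangle\le\delta\big[1+\|u\|^2+(1+\|u\|)(\|v\|+\|u\|)\big]\le K(v)\delta(1+\|u\|^2).$$

By (11), $U(u,t)$ contains $u_c$ for all $t$, and contains $u_*$ for all large $t$. Also $\delta\le\theta$. Projection onto $U(u,t)$ does not increase the distance to $u_c$, so $\|z\|\le C(1+\|u\|)$. Gronwall's inequality now gives, for every $t_0$,

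$$E(t)\le C(t_0)(1+E(0)),\qquad 0\le t\le t_0.\tag{16}$$

*Step 2. The basic inequality.* Fix $t$ with $u_*\in U(u,t)$, and let $Q=J+\frac\alpha2\|\cdot\|^2$ be the Tikhonov function. The variational inequality for the projection is

$$\langle d+\gamma(J'(u,t)+\alpha u),\,z-u_*\rangle\le0.$$

Since $z-u_*=x+d$, it follows from (10) that

$$\langle d,x\rangle+\|d\|^2+\gamma\langle Q'(u),z-u_*\rangle\le\gamma\delta(1+\|u\|)\|x+d\|.$$

The function $Q$ is $\alpha$-strongly convex and has an $(L+\alpha)$-Lipschitz gradient. Therefore

$$\langle Q'(u),x\rangle\ge Q(u)-Q(u_*)+\tfrac\alpha2\|x\|^2,\qquad \langle Q'(u),d\rangle\ge Q(z)-Q(u)-\tfrac{L+\alpha}2\|d\|^2.$$

As $z\in U_0$, definition (8) gives $Q(z)-Q(u_*)\ge-\alpha\Omega(\alpha,\mu)-\mu g^+(z)$ for every $\mu\ge0$. As $z\in U(u,t)$,

$$g_i(z)\le g_i(u)+\langle g_i'(u),d\rangle+\tfrac L2\|d\|^2\le(\theta+\delta)(1+\|u\|^2)+\delta(1+\|u\|)\|d\|+\tfrac L2\|d\|^2.$$

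The last expression also bounds $g^+(z)$. Combining these estimates, we obtain

$$\begin{aligned}\langle d,x\rangle+\Big[1-\frac\gamma2\big(L(1+\mu)+\alpha\big)\Big]\|d\|^2\le{}&-\frac{\alpha\gamma}2\|x\|^2+\alpha\gamma\,\Omega(\alpha,\mu)\\&+C(1+\mu)\gamma\theta\,(1+\|x\|^2+\|d\|^2),\end{aligned}\tag{17}$$

where $C$ depends only on $\|u_*\|$.

*Step 3. The function $\Omega$.* Let $\Psi:U_0\to[0,\infty)$ be weakly sequentially lower semicontinuous, with zero set $U_*$. We claim that

$$\lim_{\alpha\to0+}\ \sup_{z\in U_0}\big\{\tfrac12\|u_*\|^2-\tfrac12\|z\|^2-\Psi(z)/\alpha\big\}=0.\tag{18}$$

The supremum lies between $0$ and $\frac12\|u_*\|^2$. If (18) fails, there are $\varepsilon>0$, $\alpha_j\to0$ and $z_j\in U_0$ with $\|z_j\|^2\le\|u_*\|^2-\varepsilon$ and $\Psi(z_j)\le\frac12\alpha_j\|u_*\|^2$. A weak cluster point of $(z_j)$ then belongs to $U_*$ and has smaller norm than $u_*$, which is impossible.

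By (12), we can fix $\mu>\mu_0$ and $\lambda$ with

$$\kappa<\lambda<1-\tfrac12L(1+\mu)\limsup_{t\to\infty}\gamma(t).$$

The function $\Psi=J-J_*+\mu g^+$ is convex and continuous, and $\Psi\ge(\mu-\mu_0)g^+$ on $U_0$ by (9). Its zero set in $U_0$ is therefore $U_*$. Hence $\Omega(\alpha,\mu)$ is bounded, monotone in $\alpha$, and tends to zero with $\alpha$.

*Step 4. A change of variables.* This step uses only (6) and the Hurwitz property of $r$. Real matrices act on tuples of elements of $H$ in the natural way. The definition of $d$ can be written as

$$Y'=A(t)Y+B(t)d,\qquad x'=e_1^TY,\tag{19}$$

where $A(t)$ is the companion matrix of $\sum_k\beta_k(t)s^{k-1}$, $B(t)=e_{n-1}/\beta_n(t)$, and the $e_j$ are the coordinate vectors of $\mathbb R^{n-1}$. Let $A,B$ be the limits of $A(t),B(t)$. The eigenvalues of $A$ are the zeros of $r$, and $e_1^T(sI-A)^{-1}B=1/r(s)$.

A strict quadratic Lyapunov function for $A$ also serves for $A(t)$ when $t$ is large. Since $A(t)$ is bounded, its transition matrix satisfies $\|\Phi(s,t)\|\le Ce^{-c(s-t)}$ for $s\ge t\ge0$. Define

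$$\psi(t)=\int_t^\infty\Phi(s,t)^Te_1\,ds,\qquad\chi(t)=\psi(t)^TB(t).$$

The function $\psi$ is bounded and locally absolutely continuous, and $\psi'=-e_1-A(t)^T\psi$. Consequently

$$w=x+\psi(t)^TY\qquad\text{satisfies}\qquad w'=\chi(t)\,d.\tag{20}$$

By dominated convergence,

$$\psi(t)^T\to\psi_\infty^T=-e_1^TA^{-1},\qquad \chi(t)\to1/r(0)=1.$$

*Step 5. A Lyapunov function.* We use the strict Kalman–Yakubovich–Popov lemma [12] in the following form. Let the real matrix $A$ have no imaginary eigenvalues, and let $F(y,v)$ be a real quadratic form on $\mathbb R^{n-1}\times\mathbb R$. Suppose its Hermitian extension is negative at $((i\omega I-A)^{-1}B,1)$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then there is a real symmetric matrix $S$ for which $2y^TS(Ay+Bv)+F(y,v)$ is negative definite.

Take $F(y,v)=v\,\psi_\infty^Ty-\lambda v^2$. The identity $sA^{-1}(sI-A)^{-1}=A^{-1}+(sI-A)^{-1}$ gives

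$$\psi_\infty^T(sI-A)^{-1}B=\frac1s-\frac1{q(s)}.$$

At $s=i\omega\neq0$ the real part is at most $\kappa<\lambda$. By continuity the same bound holds at $\omega=0$ and $\omega=\infty$. Thus, for some $S$ and $c_0>0$,

$$2y^TS(Ay+Bv)+v\,\psi_\infty^Ty-\lambda v^2\le-2c_0(|y|^2+v^2).$$

Setting $v=0$ gives $A^TS+SA<0$. Since $A$ is stable, $S>0$. By Step 4, for all large $t$ we have $\frac12\le\chi(t)\le2$ and

$$2y^TS(A(t)y+B(t)v)+\chi(t)\big[v\,\psi(t)^Ty-\lambda v^2\big]\le-c_0|y|^2.$$

This inequality extends to $H$-valued $y,v$ by expansion in an orthonormal basis.

Put $V=\frac12\|w\|^2+\langle Y,SY\rangle$. Since $\psi$ is bounded, $cE\le V\le CE$. By (19), (20) and the last inequality, for almost all large $t$,

$$V'\le\chi(t)\big[\langle d,x\rangle+\lambda\|d\|^2\big]-c_0\|Y\|^2.\tag{21}$$

*Step 6. Convergence.* Write $\Omega=\Omega(\alpha(t),\mu)$. Since $\alpha\gamma\to0$ and $\gamma\theta\to0$, the choice of $\lambda$ and (17) give, for large $t$,

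$$\langle d,x\rangle+\lambda\|d\|^2\le-\tfrac12\alpha\gamma\|x\|^2+\alpha\gamma\Omega+C\gamma\theta(1+\|x\|^2).\tag{22}$$

By (21), (22) and the boundedness of $\alpha\gamma$, there are $c,C_1,t_0$ such that

$$V'\le(-2c\,\alpha\gamma+C_1\gamma\theta)V+C_1\gamma(\alpha\Omega+\theta)\qquad\text{for almost all }t\ge t_0.$$

By (13), we may enlarge $t_0$ so that $C_1\int_t^{t^+}\gamma\theta\le c$ for $t\ge t_0$. Then

$$C_1\int_s^t\gamma\theta\le c\,(1+\Gamma(t)-\Gamma(s)),\qquad t\ge s\ge t_0.$$

Integrating the differential inequality and using (16), we obtain (15).

Let $\tau_j=\Gamma^{-1}(j)$ and $I_j=\int_{\tau_j}^{\tau_{j+1}}\gamma(\alpha\Omega+\theta)\,ds$. By (13) and Step 3, $I_j\to0$. For $\tau_N\le t\le\tau_{N+1}$, the integral in (15) is at most $\sum_{j=0}^Ne^{-c(N-j-1)}I_j$, which tends to zero. Hence $E(t)\to0$.

Finally, (22) implies $\|d\|^2\le C(\|x\|^2+\alpha\gamma+\gamma\theta)$ for large $t$. So $d\to0$, and $u^{(n)}\to0$ because $\inf\beta_n>0$. All the bounds have the stated uniformity. ∎

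Lagrange multipliers can be dispensed with if (9) is replaced by a weaker inequality familiar from the theory of penalty methods [13]. For example, the problem with $U_0=\mathbb R$, $J(u)=u$, $g_1(u)=u^2$ has no multiplier, but the next theorem applies to it with $\nu=\frac12$.

**Theorem 2.** *Let (6) and assumptions 1), 2) of Theorem 1 hold, with (9) replaced by*

$$J_*\le J(u)+\mu_0\,(g^+(u))^\nu,\qquad u\in U_0,$$

*where $0<\nu<1$. Suppose that $r$ is Hurwitz, $\kappa<1$, $\Gamma(\infty)=\infty$ and $(\gamma^{\nu/(1-\nu)}+\theta^\nu)/\alpha\to0$. Then every solution satisfies (14).*

**Proof.** Inequality (17) holds at each large $t$ for every $\mu\ge0$, so $\mu$ may depend on $t$. Put

$$p=(1-\nu)/\nu,\qquad\varepsilon(t)=(\gamma+\theta/\alpha)\alpha^{-p},\qquad\mu(t)=\varepsilon^{-1/2}\alpha^{-p}.$$

By assumption $\varepsilon\to0$. Hence $(1+\mu)\gamma$, $(1+\mu)\theta/\alpha$ and $\mu^{-1/p}/\alpha$ all tend to zero.

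Young's inequality gives $(\mu_0+1)y^\nu\le\mu y+C\mu^{-1/p}$ for $y\ge0$. Thus $\Omega(\alpha,\mu)$ exceeds the supremum in (18), taken for $\Psi=J-J_*+(\mu_0+1)(g^+)^\nu$, by at most $C\mu^{-1/p}/\alpha$. This $\Psi$ meets the requirements of Step 3, so $\Omega(\alpha(t),\mu(t))\to0$.

For any $\lambda\in(\kappa,1)$ we therefore obtain (22), with $(1+\mu)\theta=o(\alpha)$ in place of $\theta$. Steps 4–6, applied for large $t$, give (14). ∎

## 3. THE NECESSITY OF THE CONDITIONS

The counterexamples below work for any parameter functions that satisfy (6) and fall under one of the listed cases.

**Theorem 3.** *Let (6) hold, and suppose that one of the following is true:*

*a) $r$ has a zero with positive real part;*

*b) $r$ is Hurwitz and $\Gamma(\infty)<\infty$;*

*c) $r$ is Hurwitz, $\Gamma(\infty)=\infty$, and the second condition in (13) fails;*

*d) $r$ is Hurwitz and $\kappa>1$.*

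*Then there are a problem and approximations satisfying assumptions 1), 2) of Theorem 1 and Slater's condition, with $J=0$, $U_0=H$ and $\dim H\le2$, for which some solution violates (14). In cases a), b), d) the data are exact.*

Together with Theorem 1 this gives a criterion.

**Corollary.** *Let (6) hold and $\gamma(t)\to0$. Suppose that $r$ has no imaginary zeros and $\kappa\ne1$. Then (14) holds for all problems and approximations satisfying 1), 2), and for all solutions, if and only if $r$ is Hurwitz, $\kappa<1$ and (13) holds.*

For case d) we must reproduce a prescribed planar map by projecting onto linearized constraints. Write $R_\eta=\{u\in\mathbb R^2:\ \big||u|^2-1\big|\le\eta\}$.

**Lemma.** *Let $Z:\mathbb R^2\to\mathbb R^2$ be of class $C^2$, and put $W(u)=u-Z(u)$. Suppose that*

$$\langle W(u),Z(u)\rangle>0,\qquad\langle Z'(u)W(u),W(u)\rangle>0\qquad\text{for }|u|=1.\tag{23}$$

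*Then there is $\eta\in(0,\frac12]$ with the following property. For every $\varepsilon>0$ there exist $\sigma>0$ and finitely many convex functions $g_i$, with Lipschitz gradients and $g_i(0)<0$, such that the projection of $v$ onto*

$$\{z:\ g_i(u)+\langle g_i'(u),z-u\rangle\le\vartheta\ \text{ for all }i\}\tag{24}$$

*lies within $\varepsilon$ of $Z(u)$ whenever $u\in R_\eta$, $|v-u|\le\sigma$ and $0\le\vartheta\le\sigma$.*

**Proof.** For differentiable $f$ put $Nf(u)=f(u)-\langle f'(u),W(u)\rangle$. This is the value at $Z(u)$ of the linearization of $f$ at $u$.

*Choice of $\eta$.* Since $\langle u,W\rangle=|W|^2+\langle W,Z\rangle$, there is $\eta_0\in(0,\frac12]$ such that the inequalities in (23) and $\langle u,W(u)\rangle\ge\eta_0$ hold on $R_{\eta_0}$. For $a\in R_{\eta_0}$ define

$$\ell_a(y)=\langle W(a),y-Z(a)\rangle,\qquad k_a(y)=\langle W(a),Z'(a)(y-a)\rangle+C_0|y-a|^2.$$

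By Taylor's formula, we can choose $C_0>0$ so that $\ell_a(Z(y))\le k_a(y)$ for all $a,y\in R_{\eta_0}$. Since $\ell_a(0)<0$, compactness gives $\tau\in(0,1]$ with

$$\ell_a(0)+\tau\max\{1,k_a(0)\}<0,\qquad a\in R_{\eta_0}.$$

Let $f_1=\ell_a+\tau k_a$. Then $Nf_1(a)=-\tau\langle W(a),Z'(a)W(a)\rangle<0$. Hence there is $\rho>0$, independent of $a$, such that $Nf_1(u)\le0$ whenever $u\in R_{\eta_0}$ and $|u-a|\le\rho$. Next let

$$f_2(y)=f_1(y)+|y-a|^2-\tfrac12\rho^2+M(|y|^2-1).$$

On $R_{\eta_0}$ we have $N(|\cdot|^2-1)(u)=|u|^2-1-2\langle u,W(u)\rangle\le-\eta_0$. So we can fix $M\ge2$, independent of $a$, with $Nf_2\le0$ on $R_{\eta_0}$. Put $\eta=\min\{\eta_0,\rho^2/(2M)\}$.

*One constraint for each point.* Let $\sigma\in(0,1]$ and $a\in R_\eta$, and set

$$f_0=\ell_a+\tau\sigma,\qquad f=\max\{f_0,f_1,f_2\}.$$

The function $f$ is convex. We have $f(0)<0$, by the choice of $\tau$ and because $f_2(0)\le f_1(0)$. Also $f_2(a)\le f_1(a)<f_0(a)$, so $f=f_0$ near $a$.

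Let $u\in R_\eta$. If $f_0$ is active at $u$, then $k_a(u)\le\sigma$, and so $Nf_0(u)=\ell_a(Z(u))+\tau\sigma\le2\sigma$. If $f_1$ is active, then $|u-a|^2\le\frac12\rho^2+M\eta\le\rho^2$, and so $Nf_1(u)\le0$. In every case $Nf_2(u)\le0$. Since $\partial f(u)$ is the convex hull of the active gradients,

$$f(u)-\langle p,W(u)\rangle\le2\sigma,\qquad u\in R_\eta,\quad p\in\partial f(u).\tag{25}$$

We smooth $f$ by its Moreau envelope $f^\lambda(u)=\min_y\{f(y)+|y-u|^2/(2\lambda)\}$. This function is convex, has a Lipschitz gradient, and satisfies $f^\lambda\le f$. Its gradient $p$ at $u$ belongs to $\partial f(u-\lambda p)$ and is bounded on $R_\eta$, uniformly in $\lambda$. Since the graph of $\partial f$ is closed, (25) and compactness give $Nf^\lambda\le3\sigma$ on $R_\eta$ for small $\lambda$.

Take $\lambda$ so small that, in addition, $\lambda|W(a)|^2\le2\sigma$ and $f=f_0$ near $a-\lambda W(a)$. Then $f^\lambda=f_0-\frac\lambda2|W(a)|^2$ near $a$. Thus $g_a=f^\lambda-3\sigma$ satisfies

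$$g_a(0)<0,\qquad Ng_a\le0\ \text{ on }R_\eta,\qquad g_a=\ell_a-\sigma_a\ \text{ on }B_a,$$

where $\sigma_a\le4\sigma$ is a constant and $B_a$ is an open ball about $a$ of radius at most $\sigma$. Cover $R_\eta$ by finitely many of these balls, and take the corresponding $g_a$ as the constraints.

*The projection.* Let $u,v,\vartheta$ be as in the statement, with $u$ in a chosen ball $B_a$. Let $z$ be the projection of $v$ onto (24), and put $e=z-Z(u)$. The set (24) contains $Z(u)$, so $|e|^2\le\langle v-Z(u),e\rangle$. The constraint $g_a$ gives $\ell_a(z)\le5\sigma$. Hence

$$|e|^2\le\ell_a(z)+\langle W(a),Z(a)-Z(u)\rangle+\langle v-u+W(u)-W(a),e\rangle\le C\sigma(1+|e|),$$

with $C$ independent of $\sigma$. For small $\sigma$ this gives $|e|\le\varepsilon$. ∎

**Proof of Theorem 3.** In cases a)–c) take $H=\mathbb R$, $m=1$ and the exactly known constraint $g_1\equiv-1$. Then $U(u,t)=\mathbb R$ and $u_*=0$, and we take $u_c=0$. Equation (3) will be linear with bounded coefficients, so the state $X=(u,\dots,u^{(n-1)})$ may be prescribed at any time $t_0$.

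*Case a).* With exact data, $X'=M(t)X$, where $M(t)$ tends to the companion matrix $M$ of $q$. Let $Mv=s_0v$ with $v\ne0$ and $\operatorname{Re}s_0>0$. Choose $\sigma\in(0,\operatorname{Re}s_0)$ so that no two eigenvalues of $M-\sigma I$, equal or distinct, sum to zero. Then

$$(M-\sigma I)^TG+G(M-\sigma I)=I$$

has a real symmetric solution $G$. Since $2(\operatorname{Re}s_0-\sigma)v^*Gv=|v|^2$, the form $X^TGX$ takes a positive value on some real vector. For large $t$ we have $(X^TGX)'\ge2\sigma X^TGX$. Hence $X$ is unbounded for some solution.

*Case b).* With exact data, $d=-\alpha\gamma u$. Prescribe $u(t_0)=1$ and $Y(t_0)=0$. By (19) and (20), both $|Y(t)|$ and $|w(t)-1|$ are at most $C\int_{t_0}^t|d|$, with $C$ independent of $t_0$. Therefore

$$|u(t)-1|\le C\,(\Gamma(\infty)-\Gamma(t_0))\max_{[t_0,t]}|u|.$$

Choose $t_0$ so that the factor before the maximum is at most $\frac13$. Then $|u(t)-1|\le\frac12$ for all $t\ge t_0$.

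*Case c).* Take $\delta=\frac25\theta$ and $J'(u,t)=-\delta(t)$. Since $K(0)=\frac52$, conditions (10) and (11) hold. Now $d=\frac25\gamma\theta-\alpha\gamma u$, and (20) gives

$$\frac25\int_t^{t^+}\chi\gamma\theta\,ds=w(t^+)-w(t)+\int_t^{t^+}\chi\alpha\gamma u\,ds.$$

If (14) held, the right-hand side would tend to zero. As $\chi\to1$, the second condition in (13) would follow. So no solution satisfies (14).

*Case d).* Identify $H=\mathbb R^2$ with $\mathbb C$, and consider the open disc $D=\{\zeta:\ |\zeta|^2<\operatorname{Re}\zeta\}$. We first find $\zeta_0\in D$ and $\omega_0\in\mathbb R$ such that

$$1+q(s)-\zeta_0=(s-i\omega_0)p(s),\qquad p\text{ Hurwitz}.\tag{26}$$

Let $\Sigma$ be the open set of those $\zeta$ for which $1+q-\zeta$ is Hurwitz. Since $r$ is Hurwitz and $q'(0)=1$, it contains the point $1-\varepsilon\in D$ for small $\varepsilon>0$. Since $\kappa>1$, some point $1+q(i\omega)$ lies in $D$, and this point is not in $\Sigma$.

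Let $\mathcal E$ consist of the critical values of $1+q$ and of the values it takes at two distinct imaginary points. This set is finite. Indeed, the real and imaginary parts of $q(i\omega)$ have degrees $n$ and $n-1$, in some order. Their difference quotients in the variables $\omega,\omega'$ have leading forms proportional to $(\omega^j-\omega'^j)/(\omega-\omega')$, $j=n,n-1$. These forms are coprime. So the difference quotients are coprime, and they have finitely many common zeros.

The set $D\setminus\mathcal E$ is connected. It meets $\Sigma$, and it meets the complement of $\Sigma$, because $D$ contains an arc of the curve $1+q(i\omega)$. It therefore contains a boundary point $\zeta_0$ of $\Sigma$. All zeros of $1+q-\zeta_0$ lie in the closed left half-plane. Exactly one of them is imaginary, and it is simple. This proves (26).

Put $p_0=p(i\omega_0)\neq0$. For a function $u(t)$ with state $X$, define

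$$h=\sum_{k=1}^n\beta_{k\infty}u^{(k)}+(1-\zeta_0)u,\qquad \xi=\frac{p(d/dt)u}{p_0},\qquad y=X-\xi\cdot(1,i\omega_0,\dots,(i\omega_0)^{n-1}).$$

Then $\xi$ is a linear function of $X$, and $y$ lies in its kernel. This kernel is the stable subspace of the companion matrix of (26). Hence it carries a Hermitian norm $|\cdot|_s$ such that

$$\xi'=i\omega_0\xi+h/p_0,\qquad\tfrac12(|y|_s^2)'\le-c_2|y|_s^2+C_2|y|_s|h|,\qquad|u-\xi|\le|y|_s,\tag{27}$$

where $c_2,C_2>0$ depend only on the polynomial (26).

Choose $\varepsilon_1>0$ with $2\varepsilon_1|p_0|<\min\{\operatorname{Re}\zeta_0,\ c_2/(32C_2)\}$, and let

$$Z(u)=\zeta_0u-\varepsilon_1p_0(|u|^2-1)u.$$

On the unit circle,

$$\langle W,Z\rangle=\operatorname{Re}\zeta_0-|\zeta_0|^2>0,\qquad\langle Z'W,W\rangle\ge(\operatorname{Re}\zeta_0-2\varepsilon_1|p_0|)|W|^2>0.$$

Take $\eta$ from the Lemma, and then the constraints $g_i$ that it provides for some

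$$0<\varepsilon<\min\{c_2\eta/(64C_2),\ \varepsilon_1\eta|p_0|/32\}.$$

With $J=0$, the origin is both a Slater point and the normal solution. We use exact data.

The right-hand side of (3) is now the projection of $v=(1-\alpha\gamma)u$ onto (24), with $\vartheta=\theta(1+|u|^2)$. By convexity, the origin satisfies all inequalities in (24) strictly. So this projection is continuous in $(u,v,\vartheta)$ and has norm at most $|v|$. By Carathéodory's theorem, any state prescribed at a time $t_0$ belongs to a solution on $[0,\infty)$.

Consider the compact set of states

$$\mathcal G=\big\{X:\ \big||\xi|^2-1\big|\le\eta/2,\quad|y|_s\le\eta/16\big\}.$$

On $\mathcal G$ we have $\big||u|^2-|\xi|^2\big|\le\eta/4$, $u\in R_\eta$ and $\operatorname{Re}(u\bar\xi)\ge\frac12$. By (3), $u^{(n)}$ is uniformly bounded while $X\in\mathcal G$. By the Lemma and (6), there is therefore $t_0$ such that

$$h=-\varepsilon_1p_0(|u|^2-1)u+e,\qquad|e|\le2\varepsilon,$$

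whenever $t\ge t_0$ and $X(t)\in\mathcal G$.

On the face $|y|_s=\eta/16$ of $\mathcal G$, (27) gives

$$\tfrac12(|y|_s^2)'\le|y|_s\big(-c_2\eta/32+2C_2\varepsilon\big)<0.$$

On the faces $|\xi|^2-1=\pm\eta/2$ we have $\pm(|u|^2-1)\ge\eta/4$, and so

$$\pm\tfrac12(|\xi|^2)'\le-\varepsilon_1\eta/8+4\varepsilon/|p_0|<0.$$

By continuity, these derivatives are also negative, for almost all $t\ge t_0$, at states of $\mathcal G$ sufficiently close to the respective faces. Hence a solution with $\xi(t_0)=1$ and $y(t_0)=0$ never reaches the boundary of $\mathcal G$. For this solution $|u(t)|^2\ge\frac12$ for all $t\ge t_0$, whereas $u_*=0$. ∎

## 4. THE STOPPING CRITERION

Suppose now that the available approximations do not depend on $t$, and satisfy (10) with a fixed number $\Delta>0$ in place of $\delta(t)$. We use the stopping rule of [16]. Fix the initial values, the parameters and a continuous positive function $\delta(t)$, all independently of $\Delta$. For $\Delta<\delta(0)$, let $u_\Delta$ solve (3)–(5) with the given data up to the time

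$$t(\Delta)=\min\{t\ge0:\ \delta(t)=\Delta\}.$$

**Theorem 4.** *Let (6), (11) and assumptions 1), 3) of Theorem 1 hold. Then, uniformly over the data of accuracy $\Delta$,*

$$\lim_{\Delta\to0}\|u_\Delta(t(\Delta))-u_*\|=0.$$

*Suppose in addition that, for some $\rho>1$ and $c_3>0$,*

$$J(z)-J_*+\mu_0g^+(z)\ge c_3\operatorname{dist}(z,U_*)^\rho,\qquad z\in U_0,\quad\|z\|\le\|u_*\|,$$

*and that $\alpha=(1+t)^{-a}$, $\gamma=\gamma_0(1+t)^{-b}$, $\delta=\alpha^{\rho/(\rho-1)}$, $\theta=\theta_0\delta$, where $a>0$, $b\ge0$, $a+b<1$. Then*

$$\|u_\Delta(t(\Delta))-u_*\|=O(\Delta^{1/(2\rho)}).$$

**Proof.** Since $\delta\le\theta\to0$, the time $t(\Delta)$ is finite. Since $\delta$ is continuous and positive, $t(\Delta)\to\infty$ as $\Delta\to0$. The data satisfy (10) on $[0,t(\Delta)]$, and the proof of (15) at time $t$ uses the solution and the data only on $[0,t]$. So (15) holds at $t=t(\Delta)$, with constants independent of $\Delta$. This proves the first claim.

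For the second, only points with $\|z\|\le\|u_*\|$ matter in (8). Since $u_*$ is the projection of the origin onto $U_*$,

$$\tfrac12\|u_*\|^2-\tfrac12\|z\|^2\le\langle u_*,u_*-z\rangle\le\langle u_*,P_{U_*}z-z\rangle\le\|u_*\|\operatorname{dist}(z,U_*).$$

Hence

$$\Omega(\alpha,\mu)\le\sup_{y\ge0}\big(\|u_*\|y-c_3y^\rho/\alpha\big)\le C\alpha^{1/(\rho-1)}.$$

Also $\theta/\alpha=\theta_0\alpha^{1/(\rho-1)}$. Split the integral in (15) at $t/2$, and use $\Gamma(t)-\Gamma(t/2)\ge ct^{1-a-b}$ for large $t$. This gives $E(t)\le C\alpha(t)^{1/(\rho-1)}=C\delta(t)^{1/\rho}$. It remains to put $t=t(\Delta)$. ∎

## 5. CONCLUSION

For smooth convex programs with Lagrange multipliers, parameters satisfying (6) and a vanishing step, convergence of the method (3)–(5) of any order $n\ge2$ is governed by the Hurwitz property of $r$, the inequality $\kappa<1$ and the integral conditions (13). These conditions are sufficient, and for $n=4$ they are strictly weaker than those of [16]. They are also necessary for convergence on all such problems with all errors allowed by (10) and (11), except possibly when $\kappa=1$ or $r$ has an imaginary zero. We have not settled these borderline cases. Nor do we claim that the bound on a nonvanishing step in (12), or the rate in Theorem 4, is the best possible.
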